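\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\bm{\Gamma}}
\newcommand{\h}{\bm{h}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\A}{\bm{A}}
\newcommand{\noise}{\bm{\xi}}
\newcommand{\Pol}{\mathcal{P}}

\title{Polynomial-Time Identification of Random Sums of\\
$(1-\varepsilon)n$ Time-Frequency Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{15cm}\it
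We study the recovery of an $n\times n$ matrix that combines $k$ unknown
time-frequency shifts from its action on one vector. Pfander, Rauhut and Tanner
showed that Basis Pursuit succeeds for $k$ of order $n/\log n$ when the support
and the phases of the coefficients are random. We keep their random model and
assume that the magnitudes lie in a known polynomial range. For large $n$, a
sampled Gaussian pulse and an algorithm with ${\cal O}(n^3)$ operations then
succeed with high probability for every $k\le(1-\varepsilon)n$, also under
inverse polynomial noise. No method can pass $k=n$. We also find the exact noise
threshold for a deterministic class: separated supports of local density at most
$\rho\in[1/2,1)$ that avoid a small known disc, with magnitudes between
$1/\log n$ and $1$. A Gaussian pulse identifies these supports in white noise of
variance $n^{-\gamma}$ if $\gamma>\rho/(1-\rho)$. No unit test vector and no
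algorithm can do so if $\gamma<\rho/(1-\rho)$.
\end{minipage}
\end{center}

\section{Introduction}

A radar scene or a mobile radio channel returns a superposition of delayed and
Doppler shifted copies of the transmitted signal, one copy for each propagation
path. In the standard discrete model the signal has $n$ samples and there are
$n^2$ possible pairs of delay and Doppler shift. The receiver must find out from
the $n$ output samples which $k$ pairs occur, and with which coefficients.

Pfander, Rauhut and Tanner \cite{PRT} treated this task as a sparse recovery
problem, as did Herman and Strohmer \cite{HS} for radar. They proved that Basis
Pursuit identifies a random channel with about $n/\log n$ paths. They also
pointed out a feature that ordinary sparse recovery lacks: the test signal can be
designed. It is natural to ask how much this freedom is worth. How many paths can
be identified in polynomial time, and in the presence of noise, if we may choose
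both the test signal and the algorithm?

Three levels of sparsity are relevant. The first, $n/\log n$, is the order at
which Basis Pursuit stops working even for an $n\times n^2$ matrix with
independent Gaussian entries \cite{DT}. The second is $n/2$. Beyond it some
channels cannot be told apart, and methods of Prony type, which spend one sample
on the position of a path and one on its coefficient, run out of data. The third
is $n$, beyond which the coefficients are not determined even when the positions
are known.

We show that the third level is reached, up to a factor $1-\varepsilon$, for
random channels whose coefficients have polynomial dynamic range. The test signal
is a sampled Gaussian pulse. From the viewpoint of coherence this is a very poor
choice, since neighboring shifts of the pulse are almost parallel. Its merit is
that it turns the data into moments of a measure in the complex plane, and that
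paths which are far apart in this plane hardly interact.

The algorithm rests on the following observation. It takes two samples to find a
path. But once the path has been located exactly on the grid, it takes only one
sample to cancel it. A region in which all paths are known, and in which their
density is below one per sample, therefore has samples to spare. We use these to
locate the paths just outside the region. The known region grows, and the step can
be repeated. A small empty region is enough to start, and a random channel
contains one.

Section~\ref{sec:results} states the results and compares them with earlier work.
Section~\ref{sec:tools} collects tools. Section~\ref{sec:disc} contains the main
step, which enlarges a disc in which the support is known. Section~\ref{sec:gabor}
applies it to time-frequency shifts and proves the matching lower bound on the
signal to noise ratio. Section~\ref{sec:several} treats several test vectors.

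\section{Main results and context}\label{sec:results}

Throughout, $L=\log n$ and $\Z_n=\Z/n\Z$. Translation and modulation on $\C^n$ are
\[
(\bm{T}_p\h)_q=h_{q-p},\qquad (\bm{M}_\ell\h)_q=e^{2\pi i\ell q/n}h_q,
\qquad p,\ell,q\in\Z_n .
\]
We consider matrices
\begin{equation}\label{eq:op}
\op=\sum_{(p,\ell)\in\Lambda}x_{p\ell}\,\bm{M}_\ell\bm{T}_p,
\qquad \Lambda\subset\Z_n^2,\quad |\Lambda|=k .
\end{equation}
An element $\lambda=(p,\ell)$ of the support $\Lambda$ is called a {\em path}, and
$p$ is its {\em delay}. We observe $\y=\op\h+\noise$, where $\h$ is a test vector,
or window, with $\|\h\|_2=1$ and $\noise$ is noise. Thus
$\op\h=\A_\Lambda\x$, where $\A_\Lambda$ has the columns
$\bm{M}_\ell\bm{T}_p\h$, $(p,\ell)\in\Lambda$.

Our windows are the periodized Gaussians of width $w\in[1,\sqrt n]$,
\begin{equation}\label{eq:window}
h^w_q=c_w\sum_{m\in\Z}G(q+mn),\qquad G(t)=e^{-t^2/(2w^2)} .
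\end{equation}
The factor $c_w>0$ makes $\|\h^w\|_2=1$ and is of order $w^{-1/2}$. Running times
count arithmetic operations and comparisons. Numbers that depend only on $n$ and
on the fixed parameters are regarded as precomputed.

\subsection{Random supports}

\begin{theorem}\label{thm:random}
For every $\varepsilon\in(0,1)$ and $B\ge0$ there are constants $A,C,\sigma>0$
and a deterministic algorithm with ${\cal O}(n^3)$ operations such that the
following holds for all large $n$ and all
\[
k\le(1-\varepsilon)n .
\]
Let $\Lambda$ be a uniformly random subset of $\Z_n^2$ of cardinality $k$. Let the
magnitudes $|x_\lambda|\in[n^{-B},1]$, $\lambda\in\Lambda$, be arbitrary; they may
depend on $\Lambda$. Given these, let the phases of the $x_\lambda$ be independent
and uniformly distributed. Let $\h=\h^w$ with $w^2=(\log n)/A$.

Then, with probability at least $1-n^{-\sigma}$, for every $\noise$ with
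$\|\noise\|_2\le n^{-C}$ the algorithm computes from $\op\h+\noise$ the support
$\Lambda$ and a vector $\x^\#$ with
\[
\|\x^\#-\x\|_2\le n^{C}\|\noise\|_2 .
\]
In particular, it recovers $\op$ exactly from $\op\h$.
\end{theorem}

Apart from the bounds on the magnitudes, this is the random model of
\cite{PRT}. There is no arithmetic condition on $n$, the algorithm does not need to
know $k$, and the exponent in the running time does not depend on $\varepsilon$.
The range of $k$ is optimal up to the factor $1-\varepsilon$, because
$\A_\Lambda$ has a kernel when $k>n$.

The window in Theorem~\ref{thm:random} is a short pulse. If low peak power is
required, one can transmit its unitary discrete Fourier transform instead.

\begin{corollary}\label{cor:fourier}
Theorem~\ref{thm:random} remains true for the window $\widehat{\h^w}$, whose entries
are of size ${\cal O}((\log n)^{1/4}n^{-1/2})$.
\end{corollary}

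\subsection{The noise threshold}

How small must the noise be? Suppose that $k=\rho n$ and that the noise has
variance $n^{-\gamma}$ per sample. A sample then carries about $\gamma L$ nats. A
path uses about $L$ nats for its position and $\gamma L$ nats for its coefficient.
This suggests the condition $\rho(1+\gamma)<\gamma$, that is,
$\gamma>\rho/(1-\rho)$. We prove that this is the exact threshold for the following
class. Distances and squares are taken on the torus $(\R/n\Z)^2$. All squares in
this paper are half-open and parallel to the axes.

\begin{definition}\label{def:admissible}
The matrix \eqref{eq:op} is {\em $\rho$-admissible} if
$1/L\le|x_\lambda|\le1$ for all $\lambda\in\Lambda$, and
\begin{itemize}
\item[(i)] every square of side $L^{1/4}\sqrt n$ contains at most $\rho\sqrt L$
paths;
\item[(ii)] distinct paths have distance at least $\sqrt n/L$;
\item[(iii)] no path lies within distance $L\sqrt n$ of $(n/2,n/2)$.
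\end{itemize}
\end{definition}

Condition (i) is a local form of $k\le\rho n$, and the class contains matrices with
$(\rho-o(1))n$ paths. Condition (iii) excludes a fraction ${\cal O}(L^2/n)$ of all
shifts.

\begin{theorem}\label{thm:sharp}
Let $1/2\le\rho<1$ and $\gamma>0$. Let the entries of $\noise$ be independent
circular complex Gaussian variables of variance $n^{-\gamma}$.
\begin{itemize}
\item[(a)] Let $\gamma>\rho/(1-\rho)$ and $\h=\h^w$ with $w^2=n/(2\pi)$. There is
an algorithm with $n^2(\log n)^{{\cal O}(1)}$ operations such that, for large $n$
and with probability at least $1-1/n$ over $\noise$, it computes the support of
every $\rho$-admissible $\op$ from $\op\h+\noise$.
\item[(b)] Let $\gamma<\rho/(1-\rho)$ and let $n$ be large. For every unit vector
$\h$ and every estimator there is a $\rho$-admissible $\op$ whose support is found
from $\op\h+\noise$ with probability at most $3/\log n$.
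\end{itemize}
\end{theorem}

So for this class the standard Gaussian pulse has the best noise exponent among all
test vectors, and unlimited computing time does not improve the exponent.

\begin{remark}
\begin{itemize}
\item For $k>n/2$ every window confuses some pairs of $k$-sparse matrices. This is
why Theorem~\ref{thm:random} has random coefficients and why
Theorem~\ref{thm:sharp} concerns a restricted class.
\item Both theorems use that the paths lie exactly on the grid, and both use the
lower bound on the magnitudes.
\item The results are asymptotic, and we make no claim about moderate $n$. The
exponent $C$ in Theorem~\ref{thm:random} is large. We do not determine its best
value for uniformly random supports.
\end{itemize}
\end{remark}

\subsection{Earlier work}

The guarantees for Basis Pursuit in \cite{PRT} are of order $n/\log n$ for the
Alltop window and $n/\log^2n$ for a random window. With a random window, Pfander
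and Rauhut \cite{PR} reached order $n/\log n$ for each fixed matrix, and Krahmer,
Mendelson and Rauhut \cite{KMR} reached order $n/\log^4n$ for all matrices at
once. The last result is stable with constants independent of $n$, so it tolerates
much more noise than ours.

If running time and noise are ignored, then any window of full spark identifies all
matrices with $k\le n/2$ and almost all with $k<n$. Such windows exist by Lawrence,
Pfander and Walnut \cite{LPW} for prime $n$ and by Malikiosis \cite{Mal} for all
$n$. Abreu et al.\ \cite{ABHLS} showed that periodized Gaussians have full spark
for odd $n$. Our Lemma~\ref{lem:moments} is a form of the link between finite
Gabor systems and analytic functions that they use.

For continuous time, Vla\v{c}i\'c, Aubel and B\"olcskei \cite{VAB} proved that a
Gaussian identifies discrete delay-Doppler channels of Beurling density below
$1/2$. Plonka, Stampfer and Keller \cite{PSK} recover Gaussian Gabor expansions by
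Prony's method, from two samples per term. Heckel and B\"olcskei \cite{HB} identify
almost all operators whose spreading support is an unknown union of cells of total
area below one. There each cell carries a function, which provides many measurement
vectors with a common support. Here there is only one. We are not aware of an
earlier polynomial-time method that passes $k=n/2$ in the model \eqref{eq:op} under
inverse polynomial noise.

We borrow two ideas. The test in Section~\ref{sec:disc} is a weighted and
approximate form of error location with erasures, as in algebraic coding theory
\cite{For,Pel}, and its statistic resembles Capon's estimator \cite{Cap}. A
decoding front that spreads from a seed is the mechanism of spatially coupled
compressed sensing \cite{KMSSZ,DJM}. In those works the matrix has independent
random entries and bounded aspect ratio, the seed is built into it, and the decoder
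passes messages. Our matrix is deterministic and of size $n\times n^2$, and it
treats all shifts alike, so the seed has to come from the channel.

\section{Tools}\label{sec:tools}

\subsection{From samples to moments}

We place the time-frequency shifts in the complex plane by
\begin{equation}\label{eq:z}
z(p,\ell)=\frac1{\sqrt2}\Big(\frac pw+\frac{2\pi i\,w\ell}{n}\Big).
\end{equation}
The points $z(p,\ell)$ with $(p,\ell)\in\Z^2$ are called {\em grid points}. We extend
$\Lambda$ and $\x$ periodically to $\Z^2$ and let $Z\subset\C$ be the image of the
extended support. The set $Z$ has the periods $n/(\sqrt2w)$ and $i\Pi$, where
$\Pi=\sqrt2\pi w$. A period rectangle has area $\pi n$, so $k=n$ corresponds to the
density $1/\pi$. We write $D(c,R)$ for the open disc with center $c$ and radius
$R$.

\begin{lemma}\label{lem:moments}
Let $n$ be large. For every $c\in\C$ and every integer $0\le j\le L^2$ there is a
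vector $\bm{\psi}^{c,j}\in\C^n$, independent of $\op$, with
$\|\bm{\psi}^{c,j}\|_2\le L$ and
\begin{equation}\label{eq:moments}
\sum_{q\in\Z_n}(\op\h^w)_q\,\psi^{c,j}_q
=\sum_{z\in Z}b_z\,\frac{(z-c)^j}{\sqrt{j!}}\,e^{-|z-c|^2/2}.
\end{equation}
The numbers $b_z$ do not depend on $j$, and $|b_{z(\lambda)}|=|x_\lambda|$.
\end{lemma}

\begin{proof}
Write $c=z(p_0,\ell_0)$ with real $p_0,\ell_0$. Let $H_j$ be the $j$th Hermite
function, normalized in $L^2(\R)$, and put
$\phi(t)=e^{-2\pi i\ell_0t/n}H_j((t-p_0)/w)$. Regard $\op\h^w$ as a periodic
sequence. Poisson summation gives
\[
\sum_{q\in\Z}(\op\h^w)_q\,\phi(q)
=c_w\sum_{(p,\ell)\in\Z^2}x_{p\ell}\int_\R e^{2\pi i\ell t/n}G(t-p)\phi(t)\,dt .
\]
Substitute $t=p_0+ws$ and use the Hermite expansion of a shifted Gaussian
\cite[Section 3.4]{Gro},
\[
\int_\R e^{iYs}e^{-(s-X)^2/2}H_j(s)\,ds
=\pi^{1/4}e^{iXY/2}\,\frac{z^j}{\sqrt{j!}}\,e^{-|z|^2/2},
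\qquad z=\frac{X+iY}{\sqrt2}.
\]
This yields \eqref{eq:moments} with
$\psi^{c,j}_q=(\pi^{1/4}wc_w)^{-1}\sum_m\phi(q+mn)$.

We have the standard bound $|H_j(s)|\le\min(1,2^je^{-s^2/4})$. For $j\le L^2$ and
$|s|\ge3L$ it gives $|H_j(s)|\le e^{-s^2/8}$. Hence $|\phi|\le1$, and the values
$|\phi(q)|$ outside an interval of length $6wL<n$ have sum $o(1)$. As $wc_w$ is of
order $\sqrt w$, we get $\|\bm{\psi}^{c,j}\|_2={\cal O}(\sqrt L)$.
\end{proof}

\subsection{Two inequalities}

\begin{theorem}[Hoeffding \cite{Hoe}, Theorem 4]\label{thm:hoeffding}
Let $X$ be the sum of $k$ values drawn without replacement from a finite list of
real numbers, and let $X'$ be the sum of $k$ values drawn with replacement. Then
$\E f(X)\le\E f(X')$ for every convex $f:\R\to\R$.
\end{theorem}

In particular, Chernoff's bounds hold for sampling without replacement.

\begin{theorem}[Gurvits \cite{Gur}]\label{thm:gurvits}
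Let $\bm{B}_1,\dots,\bm{B}_n$ be positive semidefinite $n\times n$ matrices of trace
one whose sum is the identity. Then the coefficient of $t_1\cdots t_n$ in
$\det(\sum_it_i\bm{B}_i)$ is at least $n!/n^n$.
\end{theorem}

This coefficient is linear in each $\bm{B}_i$. If $\bm{B}_i=\E\,\bm{v}_i\bm{v}_i^*$
with independent random vectors $\bm{v}_i$, it therefore equals
$\E|\det(\bm{v}_1|\dots|\bm{v}_n)|^2$.

\section{Enlarging a known disc}\label{sec:disc}

In Sections~\ref{sec:weights} and~\ref{sec:test}, $Z$ is any discrete subset of
$\C$. We assume that $Z\cap D(0,R)$ is known and want to find the points of $Z$ in a
thin ring around this disc. We do so by testing the moments against a product $fg$
of two polynomials. The factor $g$ cancels the known points. In a surrounding
annulus both factors have enough zeros to cancel the unknown points. Farther out,
the Gaussian weight makes the product negligible.

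\subsection{Two spaces of polynomials}\label{sec:weights}

Fix $1/2<\kappa'<\kappa<1$ and $0<t<\min(1-\kappa,2\kappa-1)$. Constants in this
section may depend on these three numbers. Put
\[
v_-=1-\frac{t}{1-\kappa}\in(0,1),\qquad v_+=1+\frac{t}{2\kappa-1}\in(1,2).
\]
The variable $v$ stands for $|z|^2/R^2$. We allow the two factors $R^2\nu_1(v)$ and
$R^2\nu_2(v)$ zeros in $D(0,|z|)$, where
\[
\nu_1(v)=\kappa\,(\min(v,v_+)-1)_+,\qquad
\nu_2(v)=1-\kappa-t+\kappa\min(v,v_+).
\]
The corresponding growth rates are
\[
\varphi_i(v)=\frac12\int_1^v\nu_i(s)\,\frac{ds}{s},\qquad
u(v)=\varphi_1(v)+\varphi_2(v)-\frac{v-1}{2}.
\]
We compute
\begin{equation}\label{eq:uprime}
2v\,u'(v)=
\begin{cases}
(1-\kappa)(v_--v), & 0<v\le1,\\
(2\kappa-1)(v-v_+), & 1\le v\le v_+,\\
v_+-v, & v\ge v_+ .
\end{cases}
\end{equation}
So $u$ increases up to $v_-$ and decreases afterwards, and $u(1)=0$. Set
\[
\alpha=u(v_-)=\max u>0,\qquad \beta=-u(v_+)>0 .
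\]
The number $\alpha$ will measure the amplification of noise, and $\beta$ the
suppression of distant paths. By \eqref{eq:uprime},
$\alpha\sim t^2/(4(1-\kappa))$ and $\beta\sim t^2/(4(2\kappa-1))$ as $t\to0$. Hence
\begin{equation}\label{eq:ratio}
\lim_{t\to0}\Big(1+\frac\alpha\beta\Big)=\frac{\kappa}{1-\kappa}.
\end{equation}

For $i=1,2$ let $\Pol_i$ be the space of polynomials $f$ for which
\[
\|f\|_{(i)}=\sup_{z\ne0}|f(z)|\,e^{-R^2\varphi_i(|z|^2/R^2)}
\]
is finite. It is spanned by the monomials $z^j$ with
$R^2\nu_i(0)\le j\le R^2\nu_i(\infty)$. Let $|f|_i$ be the Euclidean norm of the
coefficients of $f$ in the basis $z^j/\|z^j\|_{(i)}$. By Cauchy's estimate each of
these coefficients is at most $\|f\|_{(i)}$ in modulus. Thus the two norms differ by
a factor of at most $\sqrt{\dim\Pol_i}\le2R$ for $R\ge1$. Note that $|1|_1=1$. For
$f\in\Pol_1$ and $g\in\Pol_2$ we have $\deg(fg)\le v_+R^2\le2R^2$ and
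\begin{equation}\label{eq:product}
|f(z)g(z)|\,e^{-(|z|^2-R^2)/2}\le\|f\|_{(1)}\|g\|_{(2)}\,e^{R^2u(|z|^2/R^2)} .
\end{equation}

Let $\theta>0$ be small. We call $Z$ {\em regular at $(c,R)$} if
\begin{itemize}
\item every square of side $\theta R$ inside $D(c,2R)$ contains at most
$\kappa'\theta^2R^2/\pi$ points of $Z$, and
\item $|Z\cap D(c,s)|\le s^3$ for all $s\ge R$.
\end{itemize}
The {\em ring} at $(c,R)$ is the set of $\zeta$ with
$R\le|\zeta-c|\le(1+\theta)R$. The {\em crowding} at $\zeta$ is
\[
K(\zeta)=\sum_{z\in Z\setminus\{\zeta\}}\log^+\frac{\theta R}{|z-\zeta|}.
\]
Finally, let $\Omega_1=\{1\le|z|^2\le v_+\}$ and $\Omega_2=\{|z|^2\le v_+\}$.

\begin{lemma}\label{lem:interp}
Let $\eta>0$, let $\theta$ be small enough in terms of $\eta$, and let $R$ be large
enough in terms of $\eta$ and $\theta$. Suppose that $Z$ is regular at $(0,R)$ and
that $\zeta$ lies in the ring. Then for $i=1,2$ there is $f\in\Pol_i$ with
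\[
f(\zeta)=1,\qquad f=0\ \text{ on }(Z\cap R\Omega_i)\setminus\{\zeta\},\qquad
|f|_i\le e^{\eta R^2+K(\zeta)} .
\]
\end{lemma}

\begin{proof}
We divide $Z$, $\zeta$ and the variable $z$ by $R$. Let $\mu$ be $\kappa R^2/\pi$
times Lebesgue measure on $\Omega_i$, and let $U(z)=\int\log|z-\omega|\,d\mu(\omega)$.
The measure is radial, so Jensen's formula gives
\begin{equation}\label{eq:jensen}
U(z)-U(1)+R^2\nu_i(0)\log|z|=R^2\varphi_i(|z|^2).
\end{equation}

Tile the plane by squares of side $\theta$. Let $N$ of them meet $\Omega_i$, and let
$\Omega'$ be their union. The area of $\Omega'\setminus\Omega_i$ is
${\cal O}(\theta)$. Put $m=\lfloor(\mu(\C)-1)/N\rfloor$. For $R^2\ge\theta^{-3}$,
\[
m/\theta^2=(1+{\cal O}(\theta))\,\kappa R^2/\pi .
\]
As $\kappa'<\kappa$, each of the $N$ squares contains at most $m$ points of $Z$ when
$\theta$ is small. We assign exactly $m$ zeros to each square. These are its points
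of $(Z\cap\Omega_i)\setminus\{\zeta\}$, together with as many copies as needed of
its corner farthest from $\zeta$. Let $P_0$ be the monic polynomial with these $mN$
zeros.

Let $l(z)=\log\max(|z|,\theta)$. If $\omega$ and $\omega'$ lie in the closure of one
square, then $|l(z-\omega)-l(z-\omega')|={\cal O}(\theta/|z-\omega'|)$. We average
over $\omega'$ and sum over the zeros. For $|z|\le3$ this gives
\[
\sum_{P_0(\omega)=0}l(z-\omega)
=\frac m{\theta^2}\int_{\Omega'}l(z-\omega')\,d\omega'+{\cal O}(\theta R^2)
=U(z)+{\cal O}(\theta_1R^2),
\]
where $\theta_1=\theta\log(1/\theta)$. The left side is at least $\log|P_0(z)|$. At
$z=\zeta$ it exceeds $\log|P_0(\zeta)|$ by at most $K(\zeta)+{\cal O}(m)$, because
the added zeros have distance at least $\theta/2$ from $\zeta$ and only
${\cal O}(m)$ of them have distance less than $\theta$.

Put $P(z)=e^{-U(1)}z^{J}P_0(z)$ with $J=\lceil R^2\nu_i(0)\rceil$. By
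\eqref{eq:jensen}, and since $|\zeta|\ge1$,
\[
\log|P(z)|\le R^2\varphi_i(|z|^2)+{\cal O}(\theta_1R^2)\quad(|z|\le3),
\qquad
\log|P(\zeta)|\ge-K(\zeta)-{\cal O}(\theta_1R^2).
\]
The degree of $P$ is at most $J+\mu(\C)-1\le R^2\nu_i(\infty)$. For $|z|\ge3$ the
function $R^2\varphi_i(|z|^2)$ equals $R^2\nu_i(\infty)\log|z|$ plus a constant. By
the maximum principle the first inequality therefore holds for all $z$. Now take
$f=P/P(\zeta)$ and undo the scaling.
\end{proof}

\subsection{The test}\label{sec:test}

Let $|b_z|\le1$ for $z\in Z$. Suppose that we are given numbers $m_j$ with
\begin{equation}\label{eq:data}
\Big|m_j-\sum_{z\in Z}b_z\frac{z^j}{\sqrt{j!}}\,e^{-|z|^2/2}\Big|\le\delta,
\qquad 0\le j\le2R^2 .
\end{equation}
For a polynomial $P=\sum_jP_jz^j/\sqrt{j!}$ of degree at most $2R^2$ put
$\Phi(P)=e^{R^2/2}\sum_jP_jm_j$. Let $\Pol_2^0$ consist of the elements of $\Pol_2$
that vanish on $Z\cap D(0,R)$. Define
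\[
\tau=e^{\eta R^2}\big(e^{-\beta R^2}+\delta e^{\alpha R^2}\big),\qquad
\|f\|_*=\max\{|\Phi(fg)|:\ g\in\Pol_2^0,\ |g|_2\le1\},
\]
\begin{equation}\label{eq:F}
F(\zeta)=\min\big\{(\|f\|_*^2+\tau^2|f|_1^2)^{1/2}:\ f\in\Pol_1,\ f(\zeta)=1\big\}.
\end{equation}
The expression $\|f\|_*^2+\tau^2|f|_1^2$ is a positive definite Hermitian form in
${\cal O}(R^2)$ variables. So $F(\zeta)^2$ can be computed from the $m_j$ and from
$Z\cap D(0,R)$ by linear algebra, in $R^{{\cal O}(1)}$ operations.

\begin{proposition}\label{prop:test}
Let $\eta>0$, let $\theta$ be small enough in terms of $\eta$, and let $R$ be large
enough in terms of $\eta$ and $\theta$. Suppose that $Z$ is regular at $(0,R)$.
\begin{itemize}
\item[(a)] For all $f\in\Pol_1$ and $g\in\Pol_2^0$,
\[
\Big|\Phi(fg)-\sum_{z\in Z\cap R\Omega_1}b_zf(z)g(z)e^{-(|z|^2-R^2)/2}\Big|
\le\tau|f|_1|g|_2 .
\]
\item[(b)] Suppose that $|b_z|\ge b_*$ for all $z\in Z$ and that
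\begin{equation}\label{eq:cond}
2e^{4\eta R^2+K_0+K_1}\big(e^{-\beta R^2}+\delta e^{\alpha R^2}\big)<b_* .
\end{equation}
Let $\zeta$ lie in the ring, with $K(\zeta)\le K_0$ if $\zeta\in Z$ and
$K(\zeta)\le K_1$ otherwise. Then $\zeta\in Z$ if and only if
$F(\zeta)>\sqrt2\,\tau e^{\eta R^2+K_1}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $P=fg$ and assume $\|f\|_{(1)}=\|g\|_{(2)}=1$. Cauchy's estimate on the
circle $|z|^2=j$ and \eqref{eq:product} give
\[
e^{R^2/2}|P_j|\le(j!\,e^j/j^j)^{1/2}e^{\alpha R^2}
={\cal O}\big((j+1)^{1/4}\big)e^{\alpha R^2}.
\]
By \eqref{eq:data}, $\Phi(P)$ therefore differs from
$\sum_{z\in Z}b_zP(z)e^{-(|z|^2-R^2)/2}$ by at most
$R^{{\cal O}(1)}\delta e^{\alpha R^2}$. The terms with $|z|<R$ vanish. By
\eqref{eq:uprime} we have $u(v)\le-\beta-(v-4)_+/4$ for $v\ge v_+$. By
\eqref{eq:product} and the second regularity condition, the terms with
$|z|^2>v_+R^2$ contribute at most $R^{{\cal O}(1)}e^{-\beta R^2}$. For large $R$ the
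factor $e^{\eta R^2}$ absorbs the powers of $R$, including those from the change of
norms.

(b) Suppose that $\zeta\notin Z$. Lemma~\ref{lem:interp} with $i=1$ gives an $f$
with $f(\zeta)=1$ that vanishes on $Z\cap R\Omega_1$. By (a),
$\|f\|_*\le\tau|f|_1$. Hence $F(\zeta)\le\sqrt2\,\tau e^{\eta R^2+K_1}$.

Suppose that $\zeta\in Z$. Lemma~\ref{lem:interp} with $i=2$ gives a
$g\in\Pol_2^0$ with $g(\zeta)=1$ and $|g|_2\le e^{\eta R^2+K_0}$ that vanishes at
the other points of $Z\cap R\Omega_1$. Let $f\in\Pol_1$ be arbitrary with
$f(\zeta)=1$. The sum in (a) has a single term, and
$e^{-(|\zeta|^2-R^2)/2}\ge e^{-\eta R^2}$ for small $\theta$. Thus
\begin{equation}\label{eq:single}
|b_\zeta|e^{-\eta R^2}\le\big(\|f\|_*+\tau|f|_1\big)\,e^{\eta R^2+K_0}.
\end{equation}
It follows that $F(\zeta)\ge b_*e^{-2\eta R^2-K_0}/\sqrt2$. By \eqref{eq:cond} this
exceeds the threshold.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

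Let $Z$ again be the periodic set of Section~\ref{sec:tools}. By
Lemma~\ref{lem:moments}, the numbers $m_j=\sum_qy_q\psi_q^{c,j}$ satisfy
\eqref{eq:data} for the set $Z-c$, with errors $\sum_q\xi_q\psi_q^{c,j}$. A {\em step
at $(c,R)$} applies the test of Proposition~\ref{prop:test}(b) to every grid point of
the ring. If $Z\cap D(c,R)$ is known and the hypotheses of the proposition hold, the
step determines $Z\cap D(c,(1+\theta)R)$. It passes on only a set of grid points,
and this set is exactly right. So errors do not accumulate.

The algorithm starts from a center $c_0$ and radii $R_{\min}\le R_{\max}$ of order
$\sqrt L$ such that $D(c_0,R_{\min})$ contains no point of $Z$.
\begin{enumerate}
\item Perform steps at $(c_0,R)$ for $R=R_{\min},(1+\theta)R_{\min},\dots$, as long
as $R\le R_{\max}$. Then $Z\cap D(c_0,R_{\max})$ is known.
\item Take a period rectangle with corner $c_0$. Starting at $c_0$ and moving between
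neighbors, visit all points $c$ of $c_0+\theta R_{\max}(\Z+i\Z)$ in the rectangle,
and perform a step at each $(c,R_{\max})$. Each new disc lies in the enlarged disc of
the previous step. The discs cover the rectangle, so $\Lambda$ is now known.
\item Compute $\x^\#$ by minimizing $\|\A_\Lambda\x^\#-\y\|_2$.
\end{enumerate}
There are ${\cal O}(n)$ steps. Each uses ${\cal O}(L)$ moments and tests
${\cal O}(nL)$ grid points. The support is therefore found in $n^2L^{{\cal O}(1)}$
operations, and the least squares problem takes ${\cal O}(n^3)$.

\section{Time-frequency shift dictionaries}\label{sec:gabor}

\subsection{Properties of a random support}

The longest run of delays without a path has length of order $L$ when $k$ is
proportional to $n$. The algorithm needs an empty disc whose radius is a large
multiple of $\sqrt L$. By \eqref{eq:z}, such a run provides this disc when $w$ is a
small multiple of $\sqrt L$. This explains the width in Theorem~\ref{thm:random}.

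With a view to Section~\ref{sec:several} we work in a slightly more general model.
Let $r$ be a fixed positive integer that divides $n$, and let $\Lambda$ be a
uniformly random subset of $(r\Z_n)^2$ of cardinality $k\le(1-\varepsilon)n$.
Theorem~\ref{thm:random} is the case $r=1$.

An interval of $m$ consecutive delays is {\em overloaded} if it carries more than
$(1-\varepsilon/2)m$ paths. A delay $q$ is {\em $D$-free} if no path has its delay
within distance $D$ of $q$. For a grid point $\zeta$ let $d(\lambda,\zeta)$ be the
distance from $z(\lambda)$ to $\zeta$ modulo the periods, and put
\[
X(\zeta)=\sum_{\lambda\in\Lambda,\ d(\lambda,\zeta)>0}
\log^+\frac{\Pi}{d(\lambda,\zeta)} .
\]

\begin{lemma}\label{lem:random}
Let $\theta\in(0,1)$. There are $C_1\ge1$, $\chi\in(0,1/10)$ and $\sigma_1>0$,
depending only on $\varepsilon$ and $\theta$, with the following property. Put
\[
D_0=L/4,\qquad D_1=(1-\chi)D_0,\qquad q_*=n^{\chi}e^{2kD_0/n},
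\]
and let $1\le w^2\le L/(60r^2)$. For large $n$, with probability at least
$1-n^{-\sigma_1}$:
\begin{itemize}
\item[(i)] no interval of length at least $C_1L$ is overloaded;
\item[(ii)] some delay $q\in[0,q_*]$ is $D_0$-free;
\item[(iii)] if $q\in[0,q_*]$ is $D_1$-free, then no interval of length at least
$\theta L/8$ that lies within distance $3C_1L/\theta$ of $q$ is overloaded;
\item[(iv)] $X(\zeta)\le8L$ for every grid point $\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) An interval of length $m$ carries at most $k(m+r)/n$ paths on average. For large
$m$, Chernoff's bound shows that it is overloaded with probability at most
$e^{-a_0m}$, where $a_0\in(0,1]$ depends only on $\varepsilon$. We choose $a_0$ so
that the bound also holds conditionally on a given delay being $D_1$-free. This is
possible because $\Lambda$ is then uniform on the remaining sites, so that the bound
on the mean grows by a factor $1+o(1)$. With $C_1=3/a_0$, a union bound shows that
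(i) fails with probability at most $1/n$.

(ii) Put $\chi=a_0\theta/24$, so that $q_*\le n^{3/5}$. Take disjoint blocks of
$m=2\lfloor D_0\rfloor+1$ consecutive delays in $[0,q_*]$ and expose them one after
another. Given the earlier blocks, at most $k$ paths are placed uniformly on the
remaining sites. So the next block is empty with probability at least
\[
\Big(1-\big(1+{\cal O}(n^{-2/5})\big)\frac{m+r}{n}\Big)^k\ge e^{-r-2}e^{-2kD_0/n}.
\]
There are at least $q_*/L$ blocks, and the center of an empty block is $D_0$-free.
Hence (ii) fails with probability at most $\exp(-e^{-r-2}n^\chi/L)$.

(iii) A given delay is $D_1$-free with probability ${\cal O}(e^{-2kD_1/n})$. Given
this, each of the ${\cal O}(L^2)$ intervals in (iii) is overloaded with probability
at most $n^{-a_0\theta/8}=n^{-3\chi}$. So (iii) fails with probability
\[
{\cal O}\big(q_*e^{-2kD_1/n}L^2n^{-3\chi}\big)
={\cal O}\big(n^{\chi}e^{2\chi D_0}L^2n^{-3\chi}\big)
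={\cal O}\big(L^2n^{-3\chi/2}\big).
\]

(iv) We sum $(\Pi/d(\lambda,\zeta))^{1/2}$ over all $\lambda\in\Z_n^2$ with
$0<d(\lambda,\zeta)<\Pi$. At most $4\pi w^2+1$ delays occur. For each of them, the
sites have vertical offsets $j\Pi/n$ from $\zeta$ with $|j|\le n/2$. The sites with
$j\ne0$ contribute at most $\sum_j(n/|j|)^{1/2}\le3n$. The site with $j=0$
contributes at most $(2\pi w^2)^{1/2}\le n$. The total is at most $60nw^2$. By
Theorem~\ref{thm:hoeffding},
\[
\E e^{X(\zeta)/2}\le\Big(1+\frac{60nw^2}{(n/r)^2}\Big)^k\le e^{60r^2w^2}\le n .
\]
So $X(\zeta)>8L$ with probability at most $n^{-3}$. There are $n^2$ grid points
modulo the periods, and a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:proofrandom}

We keep the general $r$, on which the constants may depend. Put
$\kappa'=1-\varepsilon/3$ and $\kappa=1-\varepsilon/4$. Fix $t$ as in
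Section~\ref{sec:weights}, which determines $\alpha$ and $\beta$, and put
$\eta=\beta/10$. The remaining constants are chosen in this order: a small $\theta$,
then $C_1$ and $\chi$ from Lemma~\ref{lem:random}, then a large $A\ge60r^2$, and then
a large $C_2$. Assume (i)--(iv) of the lemma and $\|\noise\|_2\le n^{-C_2}$.

\medskip\noindent{\it Finding an empty disc.}
For $|d|\le n/2$ we have $c_wG(d)\le h^w_d\le3c_wG(d)$. Put
$\Delta=nc_wG(D_0)=c_wn^{1-A/32}$. If $q$ is $D_0$-free, then
$|(\op\h)_q|\le3\Delta$.

If $q$ is not $D_1$-free, then one summand of $(\op\h)_q$ has modulus at least
$n^{-B}c_wG(D_1)$ and an independent uniform phase. A uniform point on a circle of
radius $s$ lies in a given disc of radius $s'$ with probability at most $s'/s$. Hence
$|(\op\h)_q|\le5\Delta$ has probability at most
\[
5n^{1+B}G(D_0)/G(D_1)\le5n^{1+B-A\chi/32}\le5n^{-3}
\]
when $A\ge32(B+4)/\chi$. We exclude this event for all $q$.

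The algorithm takes the least $q\ge0$ with $|y_q|\le4\Delta$. For large $C_2$ we have
$\|\noise\|_2\le\Delta$. So $q$ exists, $q\le q_*$ by (ii), and $q$ is $D_1$-free.
Thus (iii) applies to $q$. Put
\[
c_0=z(q,0),\qquad R_{\min}=\frac{D_1}{\sqrt2\,w},\qquad
R_{\max}=\frac{C_1L}{\sqrt2\,w\theta}.
\]
The disc $D(c_0,R_{\min})$ contains no point of $Z$. Both radii are of order
$\sqrt L$, and
\begin{equation}\label{eq:Rmin}
R_{\min}^2\ge AL/128,\qquad w/R_{\min}\le12/A .
\end{equation}

\medskip\noindent{\it Regularity.}
Let either $c=c_0$ and $R_{\min}\le R\le R_{\max}$, or let $c$ be arbitrary and
$R=R_{\max}$. A square of side $\theta R$ in $D(c,2R)$ involves only an interval of
$\lceil\sqrt2w\theta R\rceil$ delays. This interval is not overloaded, by (iii) in
the first case and by (i) in the second. Each path in it gives a vertical column of
points of $Z$ with spacing $\Pi$. So the number of points in the square is at most
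\[
\Big(1-\frac\varepsilon2\Big)\big(\sqrt2w\theta R+1\big)
\Big(\frac{\theta R}{\Pi}+1\Big)
=\Big(1-\frac\varepsilon2\Big)(1+o(1))\Big(1+\frac{\Pi}{\theta R}\Big)
\frac{\theta^2R^2}{\pi}.
\]
By \eqref{eq:Rmin} this is at most $\kappa'\theta^2R^2/\pi$ for large $A$. By (i), a
disc of radius $s\ge R$ contains ${\cal O}((ws+L)(s/w+1))={\cal O}(s^2)$ points of
$Z$. Hence $Z$ is regular at $(c,R)$ for large $n$.

\medskip\noindent{\it Crowding.}
Let $\zeta$ be a grid point in the ring. By the same bounds on intervals,
${\cal O}(w\theta R)$ columns come within distance $\theta R$ of $\zeta$. Consider
the column of a path $\lambda$. Its nearest point contributes at most
$\theta R/\Pi+\log^+(\Pi/d(\lambda,\zeta))$ to $K(\zeta)$, and nothing if it is
$\zeta$ itself. Its other points have distances at least $j\Pi/2$, $j=1,2,\dots$, so
they contribute at most $\sum_j\log^+(2\theta R/(j\Pi))\le2\theta R/\Pi$. Thus
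$K(\zeta)\le{\cal O}(\theta^2R^2)+X(\zeta)$, with an absolute implied constant. For
small $\theta$ we may therefore take
\[
K_0=K_1=\beta R^2/20+8L .
\]

\medskip\noindent{\it Recovery of the support.}
Take $b_*=n^{-B}$ and $\delta=Ln^{-C_2}$, as Lemma~\ref{lem:moments} permits. The left
side of \eqref{eq:cond} equals
\[
2n^{16}\big(e^{-\beta R^2/2}+\delta e^{(\alpha+\beta/2)R^2}\big).
\]
By \eqref{eq:Rmin}, the first summand is $o(n^{-B})$ if $A\ge256(B+17)/\beta$. Since
$R^2={\cal O}(L)$, the second is $o(n^{-B})$ for large $C_2$. So \eqref{eq:cond}
holds in every step, and the algorithm returns $\Lambda$.

\medskip\noindent{\it Recovery of the coefficients.}
Let $\x'$ be any vector supported on $\Lambda$ with
$\|\x'\|_\infty=|x'_\lambda|=1$. Put $R=R_{\max}$ and $\zeta=z(\lambda)$, and choose
$c$ with $|\zeta-c|=R$. For the coefficients $\x'$, the data $m_j=0$ satisfy
\eqref{eq:data} with the error $\delta'=L\|\A_\Lambda\x'\|_2$. For these data
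$\Phi=0$. Inequality \eqref{eq:single} does not use a lower bound on the other
coefficients, and with $f=1$ it gives
\[
1\le e^{3\eta R^2+K_0}\big(e^{-\beta R^2}+\delta'e^{\alpha R^2}\big).
\]
Comparison with \eqref{eq:cond} shows that $\delta'>\delta$. Hence
$\|\A_\Lambda\x'\|_2\ge n^{-C_2}\ge n^{-C_2-1/2}\|\x'\|_2$. The least squares
solution therefore satisfies $\|\x^\#-\x\|_2\le n^{C_2+1/2}\|\noise\|_2$. The
excluded events do not depend on $\noise$, and the theorem follows with $C=C_2+1$
and $\sigma=\min(\sigma_1,1)/2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

By \eqref{eq:ratio} we can choose $\rho<\kappa'<\kappa<1$ and $t$ with
$1+\alpha/\beta<\gamma$. Then we can choose $a$ with
\begin{equation}\label{eq:a}
\frac1{2\beta}<a<\frac{\gamma-1}{2\alpha}.
\end{equation}
Put $R_{\min}=R_{\max}=R=\sqrt{aL}$ and $c_0=z(n/2,n/2)$. For $w^2=n/(2\pi)$ we have
$z(p,\ell)=\sqrt{\pi/n}\,(p+i\ell)$. By Definition~\ref{def:admissible}(iii), the disc
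$D(c_0,R)$ contains no point of $Z$ for large $n$.

By Definition~\ref{def:admissible}(i), every square of side $\sqrt\pi L^{1/4}$ in the
plane contains at most $\rho/\pi$ points of $Z$ per unit area. This side is
$o(\theta R)$ for fixed $\theta$. Covering by such squares shows that $Z$ is regular
at $(c,R)$ for every $c$.

For a grid point $\zeta$ let $N(s)$ be the number of points of $Z\setminus\{\zeta\}$
in $D(\zeta,s)$. Then $K(\zeta)=\int_0^{\theta R}N(s)\,ds/s$. We always have
$N(s)={\cal O}(\sqrt L+s^2)$. For $s\le\sqrt\pi/(2L)$,
Definition~\ref{def:admissible}(ii) gives $N(s)=0$ if $\zeta\in Z$ and $N(s)\le1$
otherwise. Moreover $N(s)=0$ for $s\le\sqrt{\pi/n}$. So with an absolute constant
$C_3$ we may take
\[
K_0=C_3\theta^2R^2+L^{2/3},\qquad K_1=K_0+L/2 .
\]

The algorithm uses ${\cal O}(nL)$ vectors $\bm{\psi}^{c,j}$, and they are fixed in
advance. Each error $\sum_q\xi_q\psi_q^{c,j}$ is complex Gaussian with variance at
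most $L^2n^{-\gamma}$. With probability at least $1-{\cal O}(nLe^{-L^2})$, all errors
are at most $\delta=L^2n^{-\gamma/2}$. This event does not depend on $\op$. The left
side of \eqref{eq:cond} is then $n^{\omega+o(1)}$, where
\[
\omega=(4\eta+2C_3\theta^2)a+\frac12+\max\Big(-\beta a,\ \alpha a-\frac\gamma2\Big).
\]
By \eqref{eq:a}, $\omega<0$ if $\eta$ and then $\theta$ are small. So
\eqref{eq:cond} holds with $b_*=1/L$, and the first two parts of the algorithm return
$\Lambda$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

We compare volumes. The window is arbitrary, so we first have to find many admissible
supports on which $\A_\Lambda$ does not shrink volume too much.

Choose $\rho'\in(0,\rho)$ with $\gamma(1-\rho')<\rho'$, and put
$d=\lceil\sqrt{n/\rho'}\rceil$. Arrange $\lfloor n/d\rfloor^2$ squares of side $d$
in a grid in $\Z_n^2$. Remove a margin of width $\lceil\sqrt n/L\rceil$ from each
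square, and discard the ${\cal O}(L^2)$ squares that meet the disc in
Definition~\ref{def:admissible}(iii). This leaves $k=(\rho'+o(1))n$ cells. Each has
$M=(1+o(1))n/\rho'\ge n$ sites. Every set with one site in each cell satisfies
(i)--(iii) for large $n$. Indeed, a square of side $L^{1/4}\sqrt n$ meets at most
$(\sqrt{\rho'}L^{1/4}+3)^2\le\rho\sqrt L$ cells.

For $i\le k$ let $\bm{v}_i=\bm{M}_\ell\bm{T}_p\h$, with $(p,\ell)$ chosen uniformly
and independently in the $i$th cell. Let $\Lambda$ be the resulting support and
$\bm{B}_i=\E\,\bm{v}_i\bm{v}_i^*$. The full Gabor system of a unit vector is a tight
frame with bound $n$. So $\sum_{i\le k}\bm{B}_i\preceq(n/M)\bm{I}\preceq\bm{I}$. For
$k<i\le n$ put
\[
\bm{B}_i=\frac1{n-k}\Big(\bm{I}-\sum_{j\le k}\bm{B}_j\Big).
\]
This matrix is positive semidefinite with trace one, so it equals
$\E\,\bm{v}_i\bm{v}_i^*$ for an independent random unit vector $\bm{v}_i$. By
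Hadamard's inequality and Theorem~\ref{thm:gurvits},
\[
\E\det(\A_\Lambda^*\A_\Lambda)\ge\E|\det(\bm{v}_1|\dots|\bm{v}_n)|^2\ge e^{-n}.
\]
These determinants are at most one. So the family ${\cal F}$ of those of our supports
for which $\det(\A_\Lambda^*\A_\Lambda)\ge e^{-n}/2$ has cardinality
\[
|{\cal F}|\ge e^{-n}M^k/2\ge e^{-n}n^k/2 .
\]

Now draw $\Lambda$ uniformly from ${\cal F}$, and draw the coefficients independently
and uniformly from the annulus $1/2\le|x|\le1$. Then $\op$ is $\rho$-admissible.
Given $\Lambda$, the components of $\y$ in the range of $\A_\Lambda$ and in its
orthogonal complement are independent. The first has density at most
$1/\det(\A_\Lambda^*\A_\Lambda)\le2e^n$. The second is pure noise and has density at
most $n^{\gamma(n-k)}$.

We have $\E\|\y\|_2^2\le2n$, so $\|\y\|_2^2\le nL$ with probability at least $1-2/L$.
The ball $\|\y\|_2^2\le nL$ has volume $(\pi nL)^n/n!\le(\pi eL)^n$. The regions on
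which an estimator returns the different supports are disjoint. Its probability of
success is therefore at most
\[
\frac2L+\frac{2e^n\,n^{\gamma(n-k)}(\pi eL)^n}{|{\cal F}|}
\le\frac2L+\exp\Big(\big(\gamma(1-\rho')-\rho'+o(1)\big)nL\Big)\le\frac3L .
\]
The bound does not depend on $\h$, and it extends to randomized estimators by
averaging. It holds on average over $\op$, hence for some $\op$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:fourier}}

Let $\bm{F}$ be the unitary Fourier matrix. Then
$\bm{F}^*\op\widehat{\h^w}=(\bm{F}^*\op\bm{F})\h^w$. Conjugation by $\bm{F}$ permutes
the time-frequency shifts up to known unimodular factors, so it preserves the random
model. We apply Theorem~\ref{thm:random} to $\bm{F}^*\y$. Finally,
$\|\widehat{\h^w}\|_\infty\le\|\h^w\|_1/\sqrt n={\cal O}(\sqrt{w/n})$.\hfill$\square$

\section{Multiple test vectors}\label{sec:several}

With $r$ test vectors there are $rn$ observations. In \cite{PRT} the admissible
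sparsity for random windows then grows to order $rn/\log^2n$. The method above again
reaches almost the number of observations.

\begin{theorem}\label{thm:several}
Fix $\varepsilon\in(0,1)$, $B\ge0$ and a positive integer $r$. There are
$C,\sigma>0$ such that, for all large $n$ coprime to $r$, there are explicit vectors
$\h_1,\dots,\h_r\in\C^n$ of total energy one with the following property. Let $\op$
be random as in Theorem~\ref{thm:random}, with magnitudes in $[n^{-B},1]$ and
\[
k\le(1-\varepsilon)rn .
\]
With probability at least $1-n^{-\sigma}$, for every $\noise\in\C^{rn}$ with
$\|\noise\|_2\le n^{-C}$, an algorithm with ${\cal O}(n^3)$ operations computes from
$(\op\h_1,\dots,\op\h_r)+\noise$ the support $\Lambda$ and a vector $\x^\#$ with
$\|\x^\#-\x\|_2\le n^C\|\noise\|_2$.
\end{theorem}

\begin{proof}
Let $\bm{H}\in\C^{rn}$ be the window used in Section~\ref{sec:proofrandom} in
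dimension $rn$. As $r$ and $n$ are coprime, $(j,q)\mapsto nj+rq$ is a bijection from
$\Z_r\times\Z_n$ to $\Z_{rn}$. Put $(\h_j)_q=H_{nj+rq}$. For $\ell\in\Z_n$ let
$\ell'\in\Z_n$ solve $r\ell'=\ell$. With the shifts on the left taken in dimension
$rn$,
\[
(\bm{M}_{r\ell'}\bm{T}_{rp}\bm{H})_{nj+rq}
=e^{2\pi i\,r\ell'q/n}H_{nj+r(q-p)}=(\bm{M}_\ell\bm{T}_p\h_j)_q .
\]
So the $rn$ noiseless observations are a rearrangement of $\op'\bm{H}$, where
$\op'=\sum x_{p\ell}\bm{M}_{r\ell'}\bm{T}_{rp}$. The support of $\op'$ is a uniformly
random subset of $(r\Z_{rn})^2$ of cardinality $k\le(1-\varepsilon)rn$. This is the
situation treated in Section~\ref{sec:proofrandom}.
\end{proof}

\end{document}
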